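\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal Zooming Regret for Multiplayer Information Asymmetric Bandits in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lipschitz bandits in which $M$ players choose a joint arm without communicating. Chang and Karthik \cite{CK} gave zooming algorithms for hidden actions (Problem A) and for private rewards (Problem B), but none for the two together (Problem C). We determine the regret of all three problems up to absolute constants. For zooming dimension $z$ with multiplier $c$ and all large horizons $T$, the minimax regret in the worst case over arm spaces is $\Theta\big((cV)^{1/(z+2)}T^{(z+1)/(z+2)}\big)$, where $V=1$ in Problem A, $V=1/M$ in Problem B and $V=\log M$ in Problem C. There is no $\log T$ factor, and the algorithms know neither $c$ nor $z$. The upper bound for Problem C holds at every horizon. It comes from a consensus protocol that the players run through their rewards.
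\end{abstract}

\section{Introduction}

In a stochastic bandit problem a learner repeatedly pulls an arm and sees a random reward in $[0,1]$. Its regret is the expected reward it loses against the best arm. When there are infinitely many arms, learning needs some structure. The Lipschitz bandit model provides a metric that bounds the difference between the means of any two arms.

For a single player on $[0,1]^d$, a fixed grid gives regret $\widetilde O(T^{(d+1)/(d+2)})$ \cite{K04}. The zooming algorithm \cite{KSU} refines the grid only where the rewards look high. It replaces $d$ by the zooming dimension $z$, which measures the set of nearly optimal arms and can be $0$ however large $d$ is.

In the information asymmetric model \cite{CJJ,CL}, each of $M$ players controls one component of a joint arm. The players may be unable to see each other's actions (Problem A), each other's rewards (Problem B), or both (Problem C). Chang and Karthik \cite{CK} studied these problems on $[0,1]^{Md}$. Their main result is the zooming bound
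\[
O\Big(T^{\frac{Md+1}{Md+2}}(c\log T)^{\frac1{Md+2}}\Big)
\]
for Problems A and B. For Problem C they use a fixed grid and state the exponent $\frac{2Md+1}{2Md+2}$. Parada, Zhao and Chang \cite{PZC} later stated $O(T^{\frac{Md+1}{Md+2}}\log T)$ for Problem C, with a bounded Hessian, an unknown Lipschitz constant and shared randomness. They also use a uniform grid. Zooming is difficult in Problem C because the players must make the same refinements although they have no observation in common.

\paragraph{Our contribution}
Write
\begin{equation}\label{eq:rate}
\cR(V)=(cV)^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}},
\end{equation}
with $c$ and $z$ as in Definition \ref{def:zoom}. We prove the following bounds, in which all hidden constants are absolute.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Upper bound, on every space & Lower bound (Theorem \ref{thm:lower})\\
\midrule
Problem A & $O(\cR(1))$ (Theorem \ref{thm:A}) & $\Omega(\cR(1))$\\
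Problem B & $O(\cR(1/M))$ for large $T$ (Theorem \ref{thm:B}) & $\Omega(\cR(1/M))$\\
Problem C & $O(\cR(\log M))$ (Theorem \ref{thm:C}) & $\Omega(\cR(\log M))$\\
\bottomrule
\end{tabular}
\end{center}
The main result is the last row. To our knowledge it is the first zooming bound for Problem C. For instance, if the mean falls off linearly from its maximizer in $[0,1]^{Md}$, the regret grows as $\sqrt T$, whereas the bound of \cite{PZC} has exponent $\frac{Md+1}{Md+2}$. The lower bound shows that combining the two asymmetries costs a factor of exactly $(\log M)^{1/(z+2)}$ in the worst case, up to constants. The upper bound uses random bits agreed on before play, as in \cite{PZC}. A deterministic version achieves $O(\cR(M^4))$, which has the same order in $c$ and $T$.

\subsection{Related Works}

\paragraph{Lipschitz Bandits}
Adaptive rates go back to \cite{KSU,BMSS}. We count nearly optimal arms in the manner of \cite{BMSS}. Level-by-level elimination is used in \cite{FHW}, and in \cite{PP}, which obtains finer single-player bounds up to logarithmic factors. A gain from pooling the samples of several clients, with explicit communication, is shown in \cite{LSHL}. To avoid logarithms we borrow two ideas from finite problems. One is to let the confidence depend on the scale \cite{AB,AO}. The other is to select a good arm by halving with increasing accuracy \cite{FRPU,EMM,FOPS}.

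\paragraph{Multiplayer works}
The three problems come from \cite{CJJ}. Signalling through observed actions appears in \cite{CL}, and \cite{PZC} uses it to pool estimates of the Lipschitz constant. In the collision model, players signal through collisions \cite{BP} or through the rewards of a good arm, which they may first have to find \cite{SXSY,HCT,PBJ}. We follow that plan, but in our model there is no known way to change another player's reward, and each single player may have very little influence on it.

Our voting routine adapts Rabin's common-coin agreement \cite{Rabin}. Running such protocols in sequence when the players finish at different times is studied in \cite{LLR}. We repair the remaining disagreements with the colouring method of \cite{Wit}. The lower bound for Problem C is in the spirit of \cite{MO}, where many parties try to extract a common bit from noisy observations.

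\section{Preliminary}

There are $M\ge2$ players. Player $i$ has a set $\mathcal A_i$ of at least two arms. The joint space $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_M$ is compact under a known pseudometric $\cD\le1$. Each joint arm $\bm a$ has a reward distribution on $[0,1]$ with mean $\mu_{\bm a}$, and
\[
|\mu_{\bm a}-\mu_{\bm b}|\le \cD(\bm a,\bm b).
\]
The setting of \cite{CK} is $\mathcal A_i=[0,1]^d$ and $\cD(\bm a,\bm b)=\min\{1,L\|\bm a-\bm b\|\}$.

In round $t$ the players choose the components of $\bm a_t$ simultaneously, and fresh rewards are drawn from the distribution of $\bm a_t$. Let $\mu^*=\max_{\bm a}\mu_{\bm a}$ and
\[
\Delta_{\bm a}=\mu^*-\mu_{\bm a},\qquad \rho=\max_{\bm a}\Delta_{\bm a},\qquad R_T=\E\sum_{t=1}^T\Delta_{\bm a_t}.
\]
The players know $T$. Before play they may agree on a strategy and on random bits. Afterwards they have only the following feedback.

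\paragraph{Problem A} All players see one common reward. Nobody sees another player's action.

\paragraph{Problem B} All players see $\bm a_t$. Each sees only its own independent draw of the reward.

\paragraph{Problem C} Each player sees only its own independent draw of the reward. Nobody sees another player's action.

\begin{definition}\label{def:zoom}
Let $N(r)$ be the largest number of arms in $\{\bm a:\Delta_{\bm a}\le16r\}$ whose pairwise distances exceed $r$. An instance has zooming dimension at most $z\ge0$ with multiplier $c$ if $N(r)\le cr^{-z}$ for all $0<r\le1$.
\end{definition}

Our upper bounds hold for every such pair $(c,z)$, and the players are given none of them.

The appendix of \cite{CK} instead covers each shell $\{r\le\Delta<2r\}$ by $O(r^{-z})$ sets of diameter $O(r)$. On the cube this implies our condition with the same $z$, for another multiplier, whenever the optimal arms have volume zero. This is trivial for $z\ge Md$. For $z<Md$, summing over dyadic shells shows that $\{\Delta\le17r\}$ has volume $O(r^{Md-z})$. That set contains $N(r)$ disjoint balls of radius $r/2$, each of volume $\Omega(r^{Md})$.

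From here on, $O(\cdot)$ hides only absolute constants. Every routine is cut off at round $T$. In the analysis we let it finish, which can only increase the regret. The \emph{$n$-sample contrast} of $(\bm x,\bm y)$ is the average of $n$ rewards from $\bm x$ minus the average of $n$ rewards from $\bm y$.

\section{Adaptive Discretization}

We first give a zooming algorithm that needs only the answers to yes-or-no questions. We then show how the players obtain common answers in each problem.

\subsection{From Lipschitz Regret to Pairwise Tests}

Let $r_h=2^{-h}$. The players fix nested finite sets $\{\bm o\}=S_0\subseteq S_1\subseteq\cdots$, where $S_h$ is a maximal set with pairwise distances greater than $r_h$. Every arm is within $r_h$ of $S_h$. Each point of $S_{h+1}$ is assigned a \emph{parent} in $S_h$ within distance $r_h$. Let $w_h(\bm x)$ be the number of children of $\bm x\in S_h$. Every $\bm x\in S_h$ is its own child, so $w_h(\bm x)\ge1$. All lists are kept in an order fixed in advance.

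\begin{definition}
A \emph{test} $(\bm x,\bm y,\tau,\eta,\delta)$ asks whether $\mu_{\bm x}-\mu_{\bm y}\ge\tau$. Its \emph{margin} is $\gamma=|\mu_{\bm x}-\mu_{\bm y}-\tau|$ and its \emph{price} is $(\Delta_{\bm x}+\Delta_{\bm y})\eta^{-2}\log(1/\delta)$. Tests are asked in batches. The answers are \emph{valid} if, given everything before the batch, each test with $\gamma\ge\eta$ is answered wrongly with probability at most $\delta\eta/\gamma$.
\end{definition}

Algorithm \ref{alg:descend} moves down the tree with at most $W$ active arms per level. It finds a good arm by a knockout and then deletes the arms that are clearly worse. It does not make all tests correct at once, since that would cost a factor $\log W$. Instead, an arm with many children must pass more tests before it is expanded.

\begin{algorithm}[ht]
\caption{\texttt{Descend}$(h_0,H,W)$}\label{alg:descend}
Set $\cL_{h_0}=S_{h_0}$ and $\delta_h=4^{h-H-2}$\;
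\For{$h=h_0,\dots,H$}{
If $|\cL_h|>W$, abort\;
\emph{Knockout.} Pad a copy of $\cL_h$ to a power of two by repeating some entries once. In stage $j=0,1,\dots$, pair the remaining entries. For each pair $(\bm x,\bm x')$ ask $(\bm x,\bm x',0,\frac15(\frac45)^jr_h,4^{-j}\delta_h)$, and keep $\bm x$ on yes and $\bm x'$ on no. Call the final winner $\bm y_h$\;
If $h=H$, return $\bm y_H$\;
\emph{Pruning.} In stage $j=0,1,\dots$, ask $(\bm x,\bm y_h,-3r_h,r_h,4^{-j}\delta_h)$ for each undeleted $\bm x\in\cL_h\setminus\{\bm y_h\}$ with $w_h(\bm x)\ge2^j$. On yes, $\bm x$ \emph{passes} the stage; on no, it is deleted. If more than $2^{-j}W$ arms pass, abort. Stop when no arm is left to test\;
Let $\cL_{h+1}$ be the set of children of the undeleted arms of $\cL_h$, including $\bm y_h$\;
}
\end{algorithm}

Each stage is one batch. Stage $j$ of either kind at level $h$ has
\begin{equation}\label{eq:batch}
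\text{at most }2^{1-j}W\text{ tests},\qquad \delta=4^{-j}\delta_h,\qquad \tfrac15(\tfrac45)^jr_h\le\eta\le r_h .
\end{equation}
We also have
\begin{equation}\label{eq:sums}
\sum_{h\le H}\delta_hr_h\le \frac{r_H}8,\qquad \sum_{h<H}\delta_h\le\frac1{48}.
\end{equation}

\begin{lemma}\label{lem:descend}
Suppose that $\rho\le16r_{h_0}$ and that the answers are valid. Then \texttt{Descend} has the following properties.
\begin{enumerate}
\item[(a)] The expected total price of its tests is $O(W/r_H)$.
\item[(b)] $\E[\Delta_{\bm y_H}\one\{\text{no abort}\}]\le4r_H$.
\item[(c)] If $N(r_h)\le W/2$ for $h_0\le h\le H$, it aborts with probability at most $1/4$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:descend}. Since $c$ and $z$ are unknown, Algorithm \ref{alg:zoom} first tries a deep and narrow search. After each abort it tries a shallower and wider one.

\begin{algorithm}[ht]
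\caption{\texttt{TestZoom}$(V,h_0)$}\label{alg:zoom}
\For{each integer $H\ge h_0$ with $Tr_H^2\ge V$, in decreasing order}{
Run \texttt{Descend}$(h_0,H,W)$ with $W=Tr_H^2/V$\;
If it returns an arm, play that arm until round $T$\;
}
If no arm was returned, play $\bm o$ until round $T$\;
\end{algorithm}

Call one iteration of the loop an \emph{attempt}. It ends in a \emph{restart} if the players obtain identical answers throughout and abort. Otherwise we charge all remaining rounds to it. Put
\[
\epsilon_V=(2cV/T)^{1/(z+2)},\qquad\text{so that}\qquad T\epsilon_V\le\sqrt2\,\cR(V).
\]
If $r_H\ge\epsilon_V$, then $N(r_h)\le cr_H^{-z}\le W/2$ for all $h\le H$. Hence every such $H\ge h_0$ occurs in the loop and satisfies the hypothesis of Lemma \ref{lem:descend}(c).

\begin{lemma}\label{lem:convert}
Let $\rho\le16r_{h_0}$ and $\kappa\ge0$. Suppose that each attempt, given the history at its start, has expected regret $O(Tr_H(1+\kappa\sqrt{r_H}))$, and restarts with probability at most $1/4$ if $r_H\ge\epsilon_V$. Then \texttt{TestZoom} has regret $O(\cR(V)(1+\kappa\sqrt{\epsilon_V}))$.
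\end{lemma}

\begin{proof}
The attempts with $r_H<\epsilon_V$ contribute a geometric sum of the required order. Number the others $i=0,1,\dots$ in order of execution. Attempt $i$ has $r_H<2^{i+1}\epsilon_V$ and is started with probability at most $4^{-i}$. Since $\sum_i4^{-i}2^{3(i+1)/2}<\infty$, these attempts also contribute the required order.

Playing $\bm o$ costs at most $16Tr_{h_0}$, which suffices if $r_{h_0}<\epsilon_V$. Otherwise let $i$ be the number of the last attempt. Then $r_{h_0}<2^{i+1}\epsilon_V$, and the last line of the algorithm is reached with probability at most $4^{-i-1}$.
\end{proof}

\subsection{Asymmetry in Actions (Problem A)}

The players run \texttt{TestZoom}$(1,0)$. They answer a test by comparing the $n$-sample contrast of $(\bm x,\bm y)$ with $\tau$, where $n=\lceil\eta^{-2}\log(1/\delta)\rceil$. They see the same rewards, so they obtain the same answers and always know the joint arm.

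\begin{theorem}\label{thm:A}
In Problem A this deterministic algorithm has $R_T=O(\cR(1))$ for every $T$.
\end{theorem}

\begin{proof}
The answers are valid by Lemma \ref{lem:hoeffding}, and the regret of a test is at most twice its price. By Lemma \ref{lem:descend}, an attempt costs $O(W/r_H)+4Tr_H=O(Tr_H)$. Apply Lemma \ref{lem:convert} with $\kappa=0$.
\end{proof}

\subsection{Asymmetry in Rewards (Problem B)}

Here the players can pool their samples, and they run \texttt{TestZoom}$(1/M,0)$. For a test, each player computes its $n$-sample contrast with $n=\lceil4\eta^{-2}\log(1/\delta)/M\rceil$ and rounds it to within $\eta/2$. All players then spell out their rounded values simultaneously in binary, each using two fixed arms. This takes $O(\log(2/\eta))$ rounds. They compare the average of the $M$ values with $\tau$.

\begin{theorem}\label{thm:B}
In Problem B this deterministic algorithm has
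\[
R_T=O\Big(\cR(1/M)\big(1+M\sqrt{\epsilon_{1/M}}\big)\Big).
\]
In particular, $R_T=O(\cR(1/M))$ when $T\ge2cM^{2z+3}$.
\end{theorem}

\begin{proof}
Before rounding, the average is an $nM$-sample contrast. If $\gamma\ge\eta$, a wrong answer requires it to deviate by at least $\gamma/2$ in a fixed direction. Lemma \ref{lem:hoeffding}, applied with $\eta/2$ and $\gamma/2$, gives validity.

The regret of a test is at most $4/M$ times its price, plus $O(\log(2/\eta))$. By \eqref{eq:batch} the latter terms sum to $O(W(H+1)^2)$. Since $W=MTr_H^2$ and $(H+1)^2=O(r_H^{-1/2})$, an attempt costs $O(Tr_H+MTr_H^{3/2})$. Apply Lemma \ref{lem:convert} with $\kappa=M$. The condition on $T$ is equivalent to $\epsilon_{1/M}\le M^{-2}$.
\end{proof}

The bound $O(\cR(1))$ is also attainable in Problem B at every horizon. Player 1 answers each test as in Problem A and announces the answer in one round. This adds $O(W(H+1))=O(Tr_H)$ to each attempt of \texttt{TestZoom}$(1,0)$.

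\subsection{Asymmetry in Both Actions and Rewards (Problem C)}

Now information can travel only through the mean reward. If the mean is almost constant, little can be sent, but then every arm is almost optimal. The players therefore search finer and finer nets until they find two arms with visibly different means.

\begin{definition}
A \emph{link} is an ordered pair $(\bm u,\bm v)$ of joint arms. Its \emph{strength} is $\mu_{\bm u}-\mu_{\bm v}$. The players \emph{hold} the link if each player $i$ knows $(u_i,v_i)$. The link has \emph{speaker} $i$ if $u_l=v_l$ for all $l\ne i$.
\end{definition}

A link lets the players vote. Player $i$ plays $u_i$ for $1$ and $v_i$ for $0$. Everyone estimates the contrast between the resulting joint arm and $\bm v$, and updates its bit by comparing the estimate with a common random threshold. A unanimous vote stays unanimous. A divided vote produces a joint arm with an arbitrary mean, but that mean is the same for all players. With probability at least $1/2$ the threshold is far from it, and the vote becomes unanimous.

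Appendix \ref{app:coord} builds the following two routines on this idea. In both, $0<g\le1$ and the failure parameter lies in $(0,1/2]$. The number of rounds is fixed by the parameters.

\begin{lemma}[\texttt{FindLink}]\label{lem:find}
Let $E$ be a list of links known to all players. There is a routine of
\[
O\big(|E|\,g^{-2}\log M\,\log^2(1/\delta)\big)
\]
rounds after which the players hold a link and each has a verdict. With probability at least $1-\delta$, all of the following hold: the verdicts coincide; if the verdict is yes, the held link has strength at least $g$; and if $E$ contains a link of strength at least $3g$, the verdict is yes. No random bits are needed if the links in $E$ have a common speaker.
\end{lemma}

\begin{lemma}[\texttt{Agree}]\label{lem:agree}
Suppose the players hold a link of strength at least $g$, and each has an input string in $\{0,1\}^b$. There is a routine of
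\[
O\big(b\,g^{-2}\log M\,\log^2(1/\beta)\big)
\]
rounds with the following property. For each position $p$, with probability at least $1-\beta$, all players output the same string and its $p$th bit is the $p$th input bit of some player. No random bits are needed if the link has a speaker.
\end{lemma}

Neither cost contains a power of $M$, a factor $\log|E|$ or a factor $\log b$. This is what makes the final bound tight.

\begin{algorithm}[ht]
\caption{\texttt{TestZoom-C} for asymmetry in both actions and rewards}\label{alg:C}
Set $V=\log M$\;
\For{$h=0,1,\dots$, until the verdict is yes}{
Run \texttt{FindLink} on the links $(\bm x,\bm o)$ and $(\bm o,\bm x)$, $\bm x\in S_h$, with $g=r_h$ and failure parameter $p_h=\min\{\frac12,\,V|S_h|/(Tr_h^2)\}$\;
}
Let $h_0$ be the last value of $h$, and keep the held link\;
Run \texttt{TestZoom}$(V,h_0)$, answering each batch by the next two lines\;
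For each test, each player compares its own $n$-sample contrast with $\tau$, where $n=\lceil\eta^{-2}\log(2M/\delta)\rceil$\;
The players run \texttt{Agree} on their strings of answers, with $g=r_{h_0}$ and $\beta=\delta\eta/(38r_{h_0})$, and use its output\;
\end{algorithm}

\begin{theorem}\label{thm:C}
In Problem C, for every $T$, \texttt{TestZoom-C} has regret
\[
R_T=O\Big((c\log M)^{\frac1{z+2}}\,T^{\frac{z+1}{z+2}}\Big).
\]
A deterministic version has $R_T=O(\cR(M^4))$.
\end{theorem}

\begin{proof}
If $\rho\le16\epsilon_V$, every strategy has regret at most $16T\epsilon_V$. So assume $\rho>16\epsilon_V$.

\emph{Finding the link.} Let $h_1$ be the first level with $\rho>8r_{h_1}$. For $h\le h_1$ we have $\rho\le16r_h$. Hence $|S_h|\le N(r_h)$ and $r_h>\epsilon_V$, which gives
\[
p_h=\frac{V|S_h|}{Tr_h^2}\le\frac12\Big(\frac{\epsilon_V}{r_h}\Big)^{z+2}\le\frac12\Big(\frac{\epsilon_V}{r_h}\Big)^2 .
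\]
The call at level $h$ takes $O(Tp_h\log^2(1/p_h))=O(T\sqrt{p_h})$ rounds and fails with probability at most $p_h$. A round costs at most $\rho$, and we charge $T\rho$ for a failure. The total over $h\le h_1$ is
\[
O\Big(T\rho\sum_{h\le h_1}\frac{\epsilon_V}{r_h}\Big)=O(T\epsilon_V).
\]

The set $S_{h_1}$ has points within $r_{h_1}$ of a best arm and of a worst arm. Their means differ by more than $6r_{h_1}$, so one of them differs from $\mu_{\bm o}$ by more than $3r_{h_1}$. Thus, unless a call fails, all players stop at the same level $h_0\le h_1$. They then hold a link of strength at least $r_{h_0}$, and $\rho\le16r_{h_0}$. Condition on such a history.

\emph{Validity.} Consider one attempt. Say that the players \emph{split} at the first batch where their outputs differ. Define an ideal attempt that uses the common outputs before the split, and the correct answers from that batch on.

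Take a test with $\gamma\ge\eta$. Its ideal answer can be wrong only if some player's own answer is wrong or the guarantee of \texttt{Agree} fails for that position. The first event has probability at most $\delta\eta/(2\gamma)$, by Lemma \ref{lem:hoeffding} and a union bound over the players. The second has probability at most $\beta\le\delta\eta/(2\gamma)$, because $\gamma\le\rho+3r_{h_0}\le19r_{h_0}$. So the ideal answers are valid, and Lemma \ref{lem:descend} applies to the ideal attempt. A restart implies that the ideal attempt aborts, which has probability at most $1/4$ when $r_H\ge\epsilon_V$.

\emph{Regret of an attempt.} Let $q=r_{h_0}/r_H\ge1$, and recall that $W=Tr_H^2/V$. The regret has four parts.
\begin{itemize}
\item Sampling costs $O(V)$ times the total price, which is $O(VW/r_H)=O(Tr_H)$ in expectation.
\item Playing the returned arm costs at most $4Tr_H$ in expectation.
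\item By \eqref{eq:batch} and \eqref{eq:sums}, the values of $\beta$ over all possible batches sum to at most $1/q$. So a split costs at most $T\rho/q\le16Tr_H$ in expectation.
\item In stage $j$ we have $\log(1/\beta)=O(1+j+\log q)$, and there are $1+\log_2q$ levels. By \eqref{eq:batch}, the calls to \texttt{Agree} take $O(VWr_{h_0}^{-2}(1+\log q)^3)$ rounds in all. Each round costs at most $16r_{h_0}$, for a total of $O(Tr_H(1+\log q)^3/q)=O(Tr_H)$.
\end{itemize}
Lemma \ref{lem:convert} with $\kappa=0$ now proves the first claim.

\emph{The deterministic version.} Take $V=M^4$. For $\bm x\in S_h$ let $\bm x^i=(x_1,\dots,x_i,o_{i+1},\dots,o_M)$. At level $h$, call \texttt{FindLink} once for each player $i$, on the links $(\bm x^i,\bm x^{i-1})$ and their reverses. Use $g=r_h/M$ and failure parameter $p_h/M$, and stop at the first yes. Later, run \texttt{Agree} with $g=r_{h_0}/M$. The links of the $i$th call have speaker $i$, so no random bits are used.

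By telescoping, one of the lists at level $h_1$ contains a link of strength at least $3r_{h_1}/M$. Level $h$ now takes $O(M^3|S_h|r_h^{-2}\log M\log^2(M/p_h))$ rounds. This is again $O(Tp_h\log^2(1/p_h))$, since $\log^3M=O(M)$. The cost of \texttt{Agree} grows by a factor $M^2$, and $M^2\log M\le V$. The rest of the proof is unchanged.
\end{proof}

The proof never uses independence between different players' rewards, so the same algorithm works in Problems A and B. On the cube it gives the following bound, whose constant does not depend on $M$ or $d$.

\begin{corollary}
In the setting of \cite{CK}, let $\Lambda=\max\{1,L\operatorname{diam}_{\|\cdot\|}[0,1]^{Md}\}$. One deterministic algorithm has regret $O\big(\Lambda^{\frac{Md}{Md+2}}T^{\frac{Md+1}{Md+2}}\big)$ in each of Problems A, B and C.
\end{corollary}

\begin{proof}
The cube splits into $\lceil\Lambda/r\rceil^{Md}$ subcubes of $\cD$-diameter at most $r$. So we may take $z=Md$ and $c=(2\Lambda)^{Md}$. Finally, $M^{4/(Md+2)}=O(1)$.
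\end{proof}

\section{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $M\ge2$, $z\ge0$ and $c\ge28$ there is a joint arm space on which all instances satisfy $N(r)\le cr^{-z}$ and the following holds. Let $V=1$, $1/M$ or $\log M$ in Problem A, B or C respectively. Let $T$ be large enough that $\epsilon=(cV/(448T))^{1/(z+2)}$ satisfies $\epsilon^2\le\min\{1/16,V/224\}$. Then every strategy, even with shared randomness, has $R_T\ge\cR(V)/85$ on some instance with Bernoulli rewards.
\end{theorem}

The proof occupies the rest of this section. Let $\mathcal A_i=\{0,1,2,\dots\}$. Put $\phi(\bm a)=j$ if $\bm a=(j,\dots,j)$, and $\phi(\bm a)=0$ if the components of $\bm a$ are not all equal. Let $s_0=0$, and for $j\ge1$ let
\[
s_j=\sup\{s\in(0,1]:j\le (c/2)s^{-z}\},\qquad \sup\emptyset=0 .
\]
Set $\cD(\bm a,\bm b)=\max\{s_{\phi(\bm a)},s_{\phi(\bm b)}\}$ if $\phi(\bm a)\ne\phi(\bm b)$, and $\cD(\bm a,\bm b)=0$ otherwise. This is a pseudometric, and it is compact because $s_j\to0$. Arms with pairwise distances above $r$ have distinct values of $\phi$, and at most one of them has $s_\phi\le r$. So $N(r)\le1+(c/2)r^{-z}\le cr^{-z}$.

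Let $K=\lfloor(c/2)\epsilon^{-z}\rfloor$ and $n=\lceil6T/K\rceil$. Then $K\ge14$ and $112T\epsilon^2/V\le K\le224T\epsilon^2/V\le T$. Hence $n\le7T/K$, and
\[
n\le T/2,\qquad n\epsilon^2\le V/16 .
\]
For $1\le j\le K$, instance $j$ has Bernoulli rewards with mean $\frac12+\epsilon\one\{\phi(\bm a)=j\}$. It is Lipschitz because $s_j\ge\epsilon$. We bound the average regret over $j$, so we may fix all random bits and assume that the strategy is deterministic.

Let $E_j$ be the event that $(j,\dots,j)$ is pulled at least $n$ times. Let $P_0$ be the law of the rewards when all means are $\frac12$. Let $Q_j$ be their law in instance $j$, modified so that the bonus $\epsilon$ is withdrawn after $n$ pulls of $(j,\dots,j)$. This modification does not change the probability of $E_j$. We will show that
\begin{equation}\label{eq:goal}
\frac1K\sum_{j=1}^KQ_j(E_j)\le\frac12 .
\end{equation}
Outside $E_j$ the regret in instance $j$ is at least $\epsilon T/2$. So \eqref{eq:goal} gives average regret at least $\epsilon T/4\ge\cR(V)/85$, as required.

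We use two second-moment bounds. Suppose that under $Q$ at most $k$ bits of a sequence have mean $\frac12+\epsilon$, each chosen on the basis of the earlier bits, and that the other bits are fair. Then
\begin{equation}\label{eq:chi}
\sum_\omega\frac{Q(\omega)^2}{P_0(\omega)}\le(1+4\epsilon^2)^k,\qquad
\sum_\omega\frac{P_0(\omega)^2}{Q(\omega)}\le(1-4\epsilon^2)^{-k}.
\end{equation}
Both follow by induction on the length of the sequence. A biased bit contributes the displayed factor, and a fair bit contributes $1$.

\subsection{Problems A and B}

Under $Q_j$, at most $n$ reward draws are biased in Problem A and at most $nM$ in Problem B. In both cases this number is $n/V$. By \eqref{eq:chi} and Cauchy--Schwarz, $Q_j(E_j)^2\le e^{1/4}P_0(E_j)$. Also $\sum_jP_0(E_j)\le T/n\le K/6$. By concavity of the square root, the left side of \eqref{eq:goal} is at most $(e^{1/4}/6)^{1/2}<\frac12$.

\subsection{Problem C}

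Fix a round $t$. The arm of player $i$ in that round is a function $f_i$ of its own first $t-1$ rewards. Let $p_{ij}=P_0(f_i=j)$.

Imagine a controller who watches only the rewards of player $i$. Before each round it may raise the mean of the next reward from $\frac12$ to $\frac12+\epsilon$. Let $\Phi_{ij}(\omega,k)$ be the largest probability of $\{f_i=j\}$ it can achieve from history $\omega$ with $k$ raises left. Write $\Phi_{ij}=\Phi_{ij}(\emptyset,n)$. We claim that
\begin{equation}\label{eq:product}
Q_j\big(\bm a_t=(j,\dots,j)\big)\le\prod_{i=1}^M\Phi_{ij}.
\end{equation}
Under $Q_j$, let $\omega_s^i$ be the history of player $i$ after round $s$, and let $k_s$ be the number of bonuses left. The joint past determines whether round $s+1$ carries a bonus. Given that past, the $M$ new rewards are independent. By optimality of the controller, each $\Phi_{ij}(\omega^i_{s+1},k_{s+1})$ has conditional mean at most $\Phi_{ij}(\omega^i_s,k_s)$. So $\prod_i\Phi_{ij}(\omega_s^i,k_s)$ is a supermartingale. At $s=t-1$ it is the indicator of $\{\bm a_t=(j,\dots,j)\}$, which proves \eqref{eq:product}.

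Apply \eqref{eq:chi} and Cauchy--Schwarz to the law produced by an optimal controller, for the event $\{f_i=j\}$ and for its complement. Using $n\epsilon^2\le(\log M)/16$ and $(1-4\epsilon^2)^{-1}\le e^{8\epsilon^2}$, we get
\[
\Phi_{ij}^2\le p_{ij}M^{1/4},\qquad (1-p_{ij})^2\le(1-\Phi_{ij})M^{1/2}.
\]
If $p_{ij}\le\frac12$, the second inequality gives $\Phi_{ij}\le1-1/(4\sqrt M)$, and therefore
\[
\Phi_{ij}^M\le p_{ij}\,M^{1/4}\exp\Big(-\frac{M-2}{4\sqrt M}\Big)\le2p_{ij}.
\]
The last step uses $\sqrt x\,e^{-x/4}\le1$ and $e^{1/(2x)}\le2$ at $x=\sqrt M$. If $p_{ij}>\frac12$, the bound $\Phi_{ij}^M\le2p_{ij}$ is trivial. By \eqref{eq:product} and the AM--GM inequality,
\[
\sum_{j=1}^KQ_j\big(\bm a_t=(j,\dots,j)\big)\le\frac1M\sum_{i=1}^M\sum_{j=1}^K\Phi_{ij}^M\le2 .
\]
Sum over $t$ and apply Markov's inequality. The left side of \eqref{eq:goal} is at most $2T/(Kn)\le\frac13$. This completes the proof of Theorem \ref{thm:lower}. \qed

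\section{Conclusions}

Zooming is possible under all three kinds of information asymmetry, with no logarithmic loss in the horizon. In the worst case, Problems A, B and C behave like a single-player problem whose noise variance is multiplied by $1$, $1/M$ and $\log M$.

Some questions remain. The lower bounds use a particular arm space, and we do not claim that the dependence on $M$ is sharp on every space. The sharp bound for Problem B needs a long horizon. For Problem C without shared randomness, we place the correct value of $V$ only between $\log M$ and $M^4$. Finally, our bounds do not exploit a set of optimal arms of positive volume, as the single-player bounds of \cite{KSU,PP} do.

\begin{thebibliography}{99}
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{AO} P. Auer and R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 2010.
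\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{BMSS} S. Bubeck, R. Munos, G. Stoltz and C. Szepesv\'ari. X-armed bandits. \emph{JMLR}, 2011.
\bibitem{CJJ} W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.
\bibitem{CK} W. Chang and A. Karthik. Multiplayer information asymmetric bandits in metric spaces. arXiv:2503.08004, 2025.
\bibitem{CL} W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.
\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. \emph{COLT}, 2002.
\bibitem{FOPS} M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Maximum selection and ranking under noisy comparisons. \emph{ICML}, 2017.
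\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 1994.
\bibitem{FHW} Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. \emph{NeurIPS}, 2022.
\bibitem{HCT} W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022.
\bibitem{K04} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. \emph{NeurIPS}, 2004.
\bibitem{KSU} R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem{LSHL} W. Li, Q. Song, J. Honorio and G. Lin. Federated X-armed bandit. arXiv:2205.15268, 2022.
\bibitem{LLR} Y. Lindell, A. Lysyanskaya and T. Rabin. Sequential composition of protocols without simultaneous termination. \emph{PODC}, 2002.
\bibitem{MO} E. Mossel and R. O'Donnell. Coin flipping from a cosmic source: on error correction of truly random bits. \emph{Random Structures and Algorithms}, 2005.
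\bibitem{PBJ} A. Pacchiano, P. Bartlett and M. I. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. arXiv:2111.04873, 2021.
\bibitem{PZC} R. Parada, C. Zhao and W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526, 2026.
\bibitem{PP} M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
\bibitem{Rabin} M. O. Rabin. Randomized Byzantine generals. \emph{FOCS}, 1983.
\bibitem{SXSY} C. Shi, W. Xiong, C. Shen and J. Yang. Decentralized multi-player multi-armed bandits with no collision information. \emph{AISTATS}, 2020.
\bibitem{Wit} H. Witsenhausen. The zero-error side information problem and chromatic numbers. \emph{IEEE Transactions on Information Theory}, 1976.
\end{thebibliography}

\appendix

\section{Important Lemmas}

\begin{lemma}\label{lem:hoeffding}
An $n$-sample contrast deviates from its mean by at least $s$ in a given direction with probability at most $e^{-ns^2}$. In particular, let $\alpha\le1/e$, $n\ge\eta^{-2}\log(1/\alpha)$ and $\gamma\ge\eta$. Then a deviation of at least $\gamma$ in a given direction has probability at most $\alpha\eta/\gamma$.
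\end{lemma}

\begin{proof}
The first claim is Hoeffding's inequality for $2n$ independent terms of range $1/n$. The second follows because $\alpha^{x^2}\le\alpha e^{1-x^2}\le\alpha/x$ for $x=\gamma/\eta\ge1$.
\end{proof}

The next lemma is the standard Gilbert--Varshamov coding argument, applied to a link.

\begin{lemma}\label{lem:send}
Let $0<g\le1$, and suppose the players hold a link of strength at least $g$ with a known speaker. The speaker can send $b$ bits to all players in $O(g^{-2}(b+\log(M/\beta)))$ rounds, with failure probability at most $\beta$ and without random bits.
\end{lemma}

\begin{proof}
Let $k=\lceil8g^{-2}(b+\log(M/\beta))\rceil$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le2^{-b}$ of $\{\pm1\}^k$. A greedy choice therefore gives $2^b$ codewords with pairwise distances at least $k/4$.

The speaker sends $+1$ by producing $\bm u$ and then $\bm v$, and $-1$ by the opposite order. The other players need not know the message to take part. For symbol $s$, a listener computes $Y_s$, its first reward minus its second. It outputs the codeword $\sigma$ that maximizes $\sum_s\sigma_sY_s$.

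Let $\sigma$ be the true codeword, and let a rival differ from it in $l\ge k/4$ places. The sum of $\sigma_sY_s$ over those places has mean at least $lg$. It is nonpositive with probability at most $e^{-lg^2}$. A union bound gives failure probability at most $M2^be^{-kg^2/4}\le\beta$.
\end{proof}

\section{Regret analysis for \texttt{Descend}}\label{app:descend}

We prove Lemma \ref{lem:descend}. Any quantity that belongs to a knockout or a stage that is never run is set to zero.

\paragraph{The knockout.}
The \emph{loss} of a match is the larger of the two means minus the mean of the winner. It equals the margin if the answer is wrong, and is zero otherwise. Let $\eta_j=\frac15(\frac45)^jr_h$, so that $\sum_j\eta_j=r_h$. By validity, a loss in stage $j$ has conditional mean at most $\eta_j$, and it exceeds $\eta_j$ with conditional probability at most $4^{-j}\delta_h$.

Let $Z_h=\Delta_{\bm y_h}-\min_{\bm x\in\cL_h}\Delta_{\bm x}$. This is at most the sum of the losses along the path in the bracket from a best entry to the final. So, given the history before the knockout,
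\begin{equation}\label{eq:Z}
\E Z_h\le r_h,\qquad P(Z_h>r_h)\le\tfrac43\delta_h .
\end{equation}

\paragraph{Part (b).}
Choose $\bm x_H^*\in S_H$ within $r_H$ of an optimal arm, and let $\bm x_h^*$ be its ancestor in $S_h$. Then $\Delta_{\bm x_h^*}\le r_h+\dots+r_H\le2r_h$. Let $F_h$ be the event that $\bm x_h^*$ is in $\cL_h$ and is deleted at level $h$. Whatever $\bm y_h$ is, each pruning test of $\bm x_h^*$ has correct answer yes and margin at least $r_h$. So, given the history before the pruning,
\begin{equation}\label{eq:F}
P(F_h)\le\tfrac43\delta_h .
\end{equation}

Since $\bm y_s\in\cL_{s+1}$, we have $\Delta_{\bm y_{s+1}}\le\Delta_{\bm y_s}+Z_{s+1}$. If level $h$ is run, then either $\bm x_h^*\in\cL_h$ or $F_s$ occurred for some $s<h$. Therefore
\[
\Delta_{\bm y_h}\le2r_h+Z_h+\sum_{h_0\le s<h}\one_{F_s}\Big(2r_s+\sum_{l=s}^hZ_l\Big).
\]
We have $\E[\one_{F_s}Z_l]\le\frac43\delta_sr_l$ for $l\ge s$. For $l=s$, condition on the history before the pruning and use \eqref{eq:F}, then \eqref{eq:Z}. For $l>s$, use them in the opposite order. With \eqref{eq:sums} this gives
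\begin{equation}\label{eq:winner}
\E\Delta_{\bm y_h}\le3r_h+\tfrac{16}3\sum_{s<h}\delta_sr_s\le4r_h .
\end{equation}
The case $h=H$ is (b).

\paragraph{Part (a).}
Call $\bm x\in\cL_h$ \emph{low} if $\mu_{\bm y_h}-\mu_{\bm x}\ge4r_h$. Put $\xi(\bm x)=\mu_{\bm y_h}-\mu_{\bm x}-3r_h$ for low arms and $\xi(\bm x)=0$ for the others. Every $\bm x\in\cL_h$ satisfies
\begin{equation}\label{eq:gap}
\Delta_{\bm x}\le\Delta_{\bm y_h}+4r_h+\xi(\bm x).
\end{equation}
A pruning test of a low arm has correct answer no and margin $\xi(\bm x)\ge r_h$. So, given the history before the pruning, a low arm satisfies
\begin{equation}\label{eq:low}
P(\bm x\text{ passes stage }j)\le4^{-j}\delta_h\,\frac{r_h}{\xi(\bm x)}\le4^{-j}\delta_h .
\end{equation}

Let $G_h=\sum_{\bm x\in\cL_h}\Delta_{\bm x}$ if the knockout of level $h$ is run, and $G_h=0$ otherwise. We claim that
\begin{equation}\label{eq:G}
\E G_h\le20Wr_h .
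\end{equation}
For $h=h_0$ this follows from $\rho\le16r_{h_0}$. For the later levels, a child's gap exceeds its parent's by at most $r_h$. So \eqref{eq:gap} gives
\[
G_{h+1}\le W(\Delta_{\bm y_h}+5r_h)+\sum_{\bm x\in\cL_h}w_h(\bm x)\,\xi(\bm x)\,\one\{\bm x\text{ passes stage }\lfloor\log_2w_h(\bm x)\rfloor\}.
\]
By \eqref{eq:low}, each term of the sum has conditional mean at most $2\delta_hr_h\le r_h$. With \eqref{eq:winner} we get $\E G_{h+1}\le10Wr_h=20Wr_{h+1}$, which proves \eqref{eq:G}.

Next we show that in stage $j$ of either kind, the sum of $\Delta_{\bm x}+\Delta_{\bm y}$ over the tested pairs $(\bm x,\bm y)$ has mean $O(2^{-j}Wr_h)$.
\begin{itemize}
\item The padded knockout list has at most $2W$ entries and total gap at most $2G_h$. A winner's gap is at most the average gap of its pair plus the loss. So the total gap of the entries in stage $j$ has mean at most $2^{-j}(2\E G_h+2Wr_h)$.
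\item In pruning stage $0$ the sum is at most $G_h+W\Delta_{\bm y_h}$.
\item Pruning stage $j+1$ tests at most $2^{-j}W$ arms, all of which passed stage $j$. By \eqref{eq:gap} the sum is at most
\[
2^{-j}W(2\Delta_{\bm y_h}+4r_h)+\sum_{\bm x\in\cL_h}\xi(\bm x)\one\{\bm x\text{ passes stage }j\}.
\]
\end{itemize}
In each case the bound follows from \eqref{eq:winner}, \eqref{eq:low} and \eqref{eq:G}. By \eqref{eq:batch}, the expected total price is at most a constant times
\[
\sum_{h\le H}\sum_{j\ge0}\frac W{r_h}\Big(\frac{25}{32}\Big)^j(1+j+H-h)=O(W/r_H).
\]

\paragraph{Part (c).}
At the start, $\bm x_{h_0}^*\in\cL_{h_0}$ and $|\cL_{h_0}|\le N(r_{h_0})\le W$. Suppose that a level $h<H$ begins with $\bm x_h^*\in\cL_h$ and $|\cL_h|\le W$. Let
\[
U=\sum_{\bm x\text{ low}}\ \sum_{j\ge0}2^{j+1}\one\{\bm x\text{ passes stage }j\}.
\]
By \eqref{eq:low}, $\E U\le4\delta_hW$, so $P(U>W/2)\le8\delta_h$. Together with \eqref{eq:Z} and \eqref{eq:F}, this shows that with probability at least $1-11\delta_h$ we have $U\le W/2$, $\Delta_{\bm y_h}\le3r_h$, and $\bm x_h^*$ is not deleted.

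On this event, the children of the arms that are not low have gap at most $8r_h=16r_{h+1}$. They lie in $S_{h+1}$, so there are at most $N(r_{h+1})\le W/2$ of them. An arm that passes stage $j$ has at least $2^j$ children. Hence $2^j$ times the number of arms that pass stage $j$ is at most $W/2+U\le W$, and the pruning does not abort.

A low arm that is never deleted has fewer than $2^{j+1}$ children, where $j$ is the last stage it passes. Thus $|\cL_{h+1}|\le W/2+U\le W$, and also $\bm x_{h+1}^*\in\cL_{h+1}$. By induction and \eqref{eq:sums}, the probability of an abort is at most $11/48<1/4$. \qed

\section{Analysis of the coordination routines for Problem C}\label{app:coord}

Throughout, $0<g\le1$ and all failure parameters lie in $(0,1/2]$.

\begin{lemma}[\texttt{Vote}]\label{lem:vote}
Suppose the players hold a link $(\bm u,\bm v)$ and each has an input in $\{0,1\}^m$. Suppose also that the link has strength at least $g$, or that all input bits are $0$. Let $J=\lceil12m+8\log(2/\delta)\rceil$. There is a routine of $O(Jg^{-2}\log(MJ/\delta))$ rounds such that, with probability at least $1-\delta$, all players output the same string and each of its bits is some player's input bit at that position. No random bits are needed if the link has a speaker.
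\end{lemma}

\begin{proof}
\emph{The routine.} Each player extends its string by zeros on both sides and keeps a pointer $p_i$, initially $1$. There are $J$ steps. A step consists of four blocks of $n=\lceil64g^{-2}\log(4MJ/\delta)\rceil$ rounds.

In the first block the players play $\bm v$. The other blocks are called lanes $0,1,2$. In lane $l$, player $i$ takes the position in $\{p_i-1,p_i,p_i+1\}$ that is congruent to $l$ modulo $3$. It plays $u_i$ if its current bit there is $1$, and $v_i$ otherwise.

Player $i$ then computes its contrast $Y_i$ between lane $p_i\bmod3$ and the first block. A fresh common coin selects $\theta\in\{3g/8,5g/8\}$ uniformly. The player sets its bit at $p_i$ to $\one\{Y_i\ge\theta\}$. It increases $p_i$ by one if $Y_i\notin(g/8,7g/8)$ and this is not its first step at that position. After $J$ steps it outputs positions $1,\dots,m$.

\emph{One step.} By Lemma \ref{lem:hoeffding}, with probability at least $1-\delta/2$ all $MJ$ contrasts have error less than $g/8$. Assume this event. If all inputs are $0$, every lane plays $\bm v$ and no bit ever changes. So assume that the strength is at least $g$.

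When all pointers lie in $\{p-1,p,p+1\}$, lane $p\bmod3$ carries everybody's bit at position $p$. This has two consequences.
\begin{enumerate}
\item[(i)] Suppose all pointers lie in $\{p-1,p,p+1\}$ and position $p$ is unanimous. Then the true contrast is $0$ for the bit $0$ and at least $g$ for the bit $1$. Each player at $p$ keeps its bit, and advances unless this is its first step there.
\item[(ii)] Suppose all pointers equal $p$ and some player advances. Its contrast is at most $g/8$ or at least $7g/8$. So all contrasts are below $3g/8$, or all are above $5g/8$. Position $p$ is then unanimous after the step.
\end{enumerate}

\emph{The pointers stay together.} Let $t_p$ be the first step in which some pointer equals $p$. Nobody advances in its first step at a position, so $t_{p+1}\ge t_p+2$. We claim that all pointers equal $p$ in step $t_p+1$. This is clear for $p=1$.

If the claim holds for $p$, then all pointers equal $p$ in step $t_{p+1}-1$. By (ii), position $p$ is unanimous after that step. By (i), the remaining players advance at the end of step $t_{p+1}$ without changing their bits. This proves the claim for $p+1$. It also shows that position $p$ stays unanimous from step $t_{p+1}$ on.

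Position $p$ can change only in steps $t_p,\dots,t_{p+1}$, and in those steps all pointers lie in $\{p-1,p,p+1\}$. So (i) shows that a unanimous input bit is preserved. If the inputs at $p$ are not unanimous, either value is some player's input.

\emph{Progress.} In a given step, let $f$ be the true contrast of the lane that player 1 reads. It is determined before the coin of that step is used. Call the step \emph{lucky} if $f\ge g/2$ and $\theta=3g/8$, or if $f<g/2$ and $\theta=5g/8$. Without any conditioning, the number of lucky steps is binomial with parameters $J$ and $\frac12$. Since $3m\le J/4$, it exceeds $3m$ except with probability $e^{-J/8}\le\delta/2$.

In a lucky step $s$ with $t_p<s<t_{p+1}$, all players read the same lane and set the same bit. By (i), $t_{p+1}\le s+2$. So the interval $[t_p,t_{p+1})$ contains at most three lucky steps. If there are more than $3m$ lucky steps, then $t_{m+1}\le J$, and the outputs agree.

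If the link has a speaker, the joint arm in every lane is $\bm u$ or $\bm v$. Players who read the same lane then set the same bit under either threshold. Every step acts as a lucky one, so $\theta$ may be fixed.
\end{proof}

The case of all-zero inputs in Lemma \ref{lem:vote} lets the players use a link to vote on its own strength.

\begin{lemma}[\texttt{Probe}]\label{lem:probe}
Let $0<\eta\le g\le\tau-\eta$, and suppose the players hold a link of arbitrary strength $s$. There is a routine of $O(\eta^{-2}\log M\log^2(1/\delta))$ rounds such that, with probability at least $1-\delta$, all players give the same verdict, yes implies $s>\tau-\eta$, and no implies $s<\tau+\eta$. No random bits are needed if the link has a speaker.
\end{lemma}

\begin{proof}
Each player computes an $n$-sample contrast of the link, with $n=\lceil\eta^{-2}\log(4M/\delta)\rceil$. Its input bit is $1$ if the contrast is at least $\tau$. The players then run \texttt{Vote} on the same link, with $m=1$ and failure parameter $\delta/2$.

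With probability at least $1-\delta/2$, all contrasts have error less than $\eta$. Then an input $1$ implies $s>\tau-\eta\ge g$, and an input $0$ implies $s<\tau+\eta$. In particular, the hypothesis of Lemma \ref{lem:vote} holds. If the vote succeeds, the common verdict is some player's input, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:find}]
Pad $E$ to a power of two by repeating entries, and run a knockout on a fixed schedule. Put
\[
\eta_j=\tfrac g{10}(\tfrac45)^j,\qquad s_0=3g,\qquad s_{j+1}=s_j-2\eta_j\ge2g .
\]
In a match of stage $j$, the players probe the left link with threshold $s_j-\eta_j$, accuracy $\eta_j$ and failure parameter $4^{-j-1}\delta$. Each player keeps its own two components of the left link if its verdict is yes, and those of the right link otherwise.

If the verdicts differ, the players still hold a link, made of components of the two entrants. The schedule is unaffected. If both entrants have speaker $i$, so does this link.

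Suppose that one entrant has strength at least $s_j$ and that the probe succeeds. On yes, the left link has strength above $s_{j+1}$. On no, the left link has strength below $s_j$, so the right link has strength at least $s_j$. In both cases the winner has strength at least $s_{j+1}$.

If $E$ contains a link of strength at least $3g$, apply this along the path from that entry to the final. Only the probes on this path need to succeed. So the last link has strength at least $2g$, except with probability $\delta/3$.

Finally, probe the last link with threshold $3g/2$, accuracy $g/2$ and failure parameter $\delta/2$, and output the verdict. If this probe succeeds, yes implies strength above $g$ and no implies strength below $2g$. This proves correctness.

Stage $j$ has at most $2^{-j}|E|$ matches, each of $O\big((\frac{25}{16})^jg^{-2}\log M\,(j+\log(1/\delta))^2\big)$ rounds. Summing over $j$ gives the stated length.
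\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:agree}]
Write $\ell=\log(1/\beta)$. If $b\le M^4$, run \texttt{Vote} once, with $m=b$ and failure parameter $\beta$. Then $J=O(b\ell)$ and $\log(MJ/\beta)=O(\ell\log M)$, as required.

If $b>M^4$, a single vote would cost an extra factor $\log b$. The players instead reach agreement on almost all positions, and one player then corrects the rest.

\emph{Step 1: vote on pieces.} Split the positions into $\lceil b/M\rceil$ pieces of length at most $M$. Run \texttt{Vote} on each piece with failure parameter $\beta/(4M^4)$. Each call takes $O(Mg^{-2}\ell^2\log M)$ rounds. By Markov's inequality, at most $b/M^4$ positions lie in failed pieces, except with probability $\beta/4$. In that case the strings of any two players are within Hamming distance $b/M^4$.

\emph{Step 2: find a speaker.} Let $\bm u^i=(u_1,\dots,u_i,v_{i+1},\dots,v_M)$. The players hold each link $(\bm u^i,\bm u^{i-1})$, and it has speaker $i$. The $M$ strengths sum to at least $g$, so one of them is at least $g/M$.

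Put $g'=g/(2M)$. Probe each of these links, with $g'$ in place of $g$, threshold $3g'/2$, accuracy $g'/2$ and failure parameter $\beta/(4M)$. Except with probability $\beta/4$, some verdict is yes, and all players select the same first such link. Its strength is at least $g'$. This step takes $O(M^3g^{-2}\ell^2\log^3M)=O(bg^{-2}\ell^2)$ rounds.

\emph{Step 3: correct the differences.} Fix in advance a colouring of $\{0,1\}^b$ in which distinct strings within distance $2b/M^4$ have different colours. A greedy colouring needs no more colours than the size of a Hamming ball of that radius. The binary entropy function satisfies $\operatorname{Ent}(x)\le2\sqrt x$, so this size is at most
\[
2^{b\operatorname{Ent}(2/M^4)}\le2^{3b/M^2}.
\]
The speaker sends the colour of its string by Lemma \ref{lem:send}, with failure parameter $\beta/4$. This takes $O(M^2g^{-2}(b/M^2+\log(M/\beta)))=O(bg^{-2}\ell)$ rounds.

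Each player outputs the string of that colour within distance $b/M^4$ of its own, or its own string if there is none. There is at most one such string, by the choice of colouring.

If all three steps succeed, every player outputs the string that the speaker held after Step 1. A given position lies in a failed piece with probability at most $\beta/4$. Otherwise its bit in that string is some player's input. The four failure probabilities sum to at most $\beta$.

Random bits are used only in the calls to \texttt{Vote} on the original link. None are needed if that link has a speaker.
\end{proof}

\end{document}
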